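\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\U}{\mathbb{U}_n}
\newcommand{\N}{\textup{N}}
\newcommand{\op}{\textup{op}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bbetah}{\widehat{\boldsymbol{\beta}}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
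\newcommand{\bSigmah}{\widehat{\boldsymbol{\Sigma}}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\bTh}{\widehat{\boldsymbol{T}}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\zeros}{\boldsymbol{0}}
\newcommand{\sigmah}{\widehat{\sigma}}
\newcommand{\tauh}{\widehat{\tau}}
\newcommand{\Deltah}{\widehat{\Delta}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{Var}

\title{A short consistency proof for sparse semiparametric discriminant analysis of zero-inflated data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chung, Ni and Gaynanova showed that the classification direction in a binary-truncated latent Gaussian copula model can be estimated at the rate of sparse linear regression. Their main theorem bounds the gradient of a rank-based loss at the true direction. Its proof combines lengthy bounds on second derivatives of an inverse bridge function with the sub-Gaussianity of Gaussian sign vectors. We give a short proof that uses neither. At zero correlation, the bridge function does not depend on the thresholds, and its slope is a product of two marginal factors. The estimation error is therefore a diagonally rescaled Kendall's $\tau$ error plus a remainder that can be bounded entry by entry, and Bernstein's inequality finishes the proof. The same decomposition gives the estimation rate $s\log(p)/n$ under the original condition $s\log(p)=o(n)$.
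\end{abstract}

\section{Introduction}

Latent Gaussian copula models make linear classification available for skewed and zero-inflated measurements, such as microbiome abundances. \citet{chung2022} model the class label as a dichotomized Gaussian variable and the $p$ covariates as truncated monotone transformations of Gaussian variables. They estimate the latent correlations by inverting a bridge function at the sample Kendall's $\tau$, and then estimate an $s$-sparse classification direction by $\ell_1$-regularization. Their main theorem states that the gradient of the loss at the true direction has $\ell_\infty$-norm of order $\sqrt{\log(p)/n}$, where $n$ is the sample size. Element-wise consistency alone would lose a factor of $\sqrt s$.

Rank-based correlation matrices are well understood for continuous data, where the inverse bridge function is a sine. \citet{wegkamp2016} and \citet{mitra2014} obtain spectral norm bounds. \citet{barber2018} prove that the sign vector of a well-conditioned Gaussian vector is sub-Gaussian, and deduce concentration for bilinear forms in the Kendall's $\tau$ matrix. \citet{zou2026} extend the sub-Gaussian bound to functions with bounded differences. \citet{zhao2026} obtains gradient and restricted eigenvalue bounds for the normal-score estimator, again for continuous data. For binary and truncated data, \citet{fan2017} and \citet{yoon2020} derive the bridge functions and prove element-wise consistency.

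The proof of \citet{chung2022} faces two difficulties. The first is that the inverse bridge function has no closed form and depends on estimated thresholds. They expand it to second order at the true parameters, and devote eighteen lemmas to the derivative bounds, in addition to the bounds of \citet{yoon2020}. The second is that the linear terms of this expansion are weighted sums of dependent errors. These are controlled through the sub-Gaussian results of \citet{barber2018}, once for Kendall's $\tau$ and once for the thresholds.

We avoid the first difficulty by linearizing the bridge function itself, using its gradient at \emph{zero} correlation. There the threshold derivatives vanish and the slope factorizes. Using this gradient for a pair with correlation $\sigma_{jk}$ costs an error proportional to $|\sigma_{jk}|$, which is harmless because the rows of a well-conditioned correlation matrix have bounded $\ell_2$-norm. \citet[Section~3]{mitra2014} linearize the sine at zero in this way. Our observation is that the device survives ties and unequal thresholds, and that it removes the estimated thresholds from the leading term.

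We avoid the second difficulty by noting that a variance bound is enough. The relevant kernel is bounded by a multiple of $\sqrt s$, so Bernstein's inequality adds only a term of order $\sqrt s\log(p)/n$, which the remainder contributes anyway. The variance bound follows from the same linearization.

Our contributions are thus: (a) a proof of the main theorem whose only external inputs are Bernstein's inequality and the derivative of the bivariate Gaussian distribution function; (b) a derivation of the estimation rate from the same decomposition, including the case of an indefinite correlation estimate; (c) an example showing that the main theorem needs a restriction such as sparsity. Section~\ref{sec:method} recalls the model and the estimator, Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} comments on their scope. The Appendix contains all proofs. References to statements in \citet{chung2022} are to the 2022 arXiv version.

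\section{Methodology}\label{sec:method}

\subsection{Notation}
For a vector, $\|\cdot\|_q$ is the $\ell_q$-norm. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry and $\|\cdot\|_{\op}$ is the spectral norm. We write $x_+=\max(x,0)$ and set $\sign(0)=0$. The standard Gaussian density and distribution function are $\phi$ and $\Phi$, and $\phi_r$ is the standard bivariate Gaussian density with correlation $r$. Throughout, $n,p\ge2$. Positive constants $c,C,C_1,\ldots$ may change between occurrences and depend only on the constants in Assumptions~\ref{as:cor}--\ref{as:cond} below.

\subsection{Model}
\begin{definition}[Binary-truncated latent Gaussian copula model]
Let $\bz=(Z_0,\ldots,Z_p)^\top\sim\N_{1+p}(\zeros,\bSigma)$, where $\bSigma=[\sigma_{jk}]$ is a correlation matrix. The class label $X_0$ and the covariates are
\[
X_0=1(Z_0>\Delta_0),\qquad X_j=1(Z_j>\Delta_j)f_j^{-1}(Z_j),\quad j=1,\ldots,p,
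\]
where each $f_j$ is strictly increasing and $f_j^{-1}(\Delta_j)\ge0$.
\end{definition}
The last condition says that zero is the smallest observable value, as the bridge functions of \citet{yoon2020} presuppose. Let $\bSigma_{22}$ be the covariate block of $\bSigma$ and $\bSigma_{21}=(\sigma_{10},\ldots,\sigma_{p0})^\top$. The classification direction is $\bbeta^*=\bSigma_{22}^{-1}\bSigma_{21}$.

\subsection{Estimation of the classification direction}
Let primes denote an independent copy of an observation. The sign vector $\bxi=(\xi_0,\ldots,\xi_p)^\top$ of the two observations has entries
\[
\xi_j=\sign(X_j-X_j')=h_j(Z_j-\Delta_j,Z_j'-\Delta_j),
\]
where $h_0(x,x')=1(x>0)-1(x'>0)$ and $h_j(x,x')=\sign(x_+-x'_+)$ for $j\ge1$. Given $n$ independent observations, let $\U$ denote the average over all $\binom n2$ pairs. The population and sample Kendall's $\tau$ matrices are
\[
\bT=[\tau_{jk}]=\E(\bxi\bxi^\top),\qquad \bTh=[\tauh_{jk}]=\U(\bxi\bxi^\top).
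\]
For $j\ne k$ we have $\tau_{jk}=G_{jk}(\sigma_{jk};\Delta_j,\Delta_k)$, with the bridge function
\begin{equation}\label{eq:bridge}
G_{jk}(r;u,v)=\int_{\R^4}h_j(x,x')h_k(y,y')\,\phi_r(x+u,y+v)\,\phi_r(x'+u,y'+v)\,dx\,dy\,dx'dy'.
\end{equation}
Up to the order of the indices, there are two such functions, binary/truncated and truncated/truncated. Both are strictly increasing in $r$ (Lemma~\ref{lem:bridge}).

Let $\widehat\pi_j$ be the proportion of zeros in variable $j$ and $\Deltah_j=\Phi^{-1}(\widehat\pi_j)$. The rank-based estimator $\bSigmah=[\sigmah_{jk}]$ is symmetric with unit diagonal, and for $j<k$ its entry solves
\[
G_{jk}(\sigmah_{jk};\Deltah_j,\Deltah_k)=\tauh_{jk}.
\]
If an estimated threshold is infinite or there is no root, any fixed rule mapping $(\tauh_{jk},\widehat\pi_j,\widehat\pi_k)$ to $[-1,1]$ may be used. This is the matrix analyzed in the proofs of \citet{chung2022}. Their implementation also projects it onto the positive semidefinite cone, a step that is part of neither their proofs nor ours.

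The estimator $\bbetah$ minimizes
\begin{equation}\label{eq:obj}
Q(\bbeta)=\tfrac12\bbeta^\top\bSigmah_{22}\bbeta-\bbeta^\top\bSigmah_{21}+\lambda\|\bbeta\|_1,\qquad\lambda>0,
\end{equation}
over $\R^p$. If $\bSigmah_{22}$ has a negative eigenvalue, then $Q$ is unbounded below. We therefore also treat minimizers over an $\ell_1$-ball, which always exist, as in \citet{loh2012}.

\section{Theoretical Results}\label{sec:theory}

We work under the five assumptions of \citet{chung2022}.

\begin{assumption}[Latent correlations]\label{as:cor}
There is $\varepsilon_r>0$ with $\max_{j\ne k}|\sigma_{jk}|\le1-\varepsilon_r$.
\end{assumption}
\begin{assumption}[Thresholds]\label{as:thr}
There is a constant $M$ with $\max_j|\Delta_j|\le M$.
\end{assumption}
\begin{assumption}[Condition number]\label{as:cond}
There is a constant $\kappa$ with $\lambda_{\max}(\bSigma)\le\kappa\lambda_{\min}(\bSigma)$.
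\end{assumption}
\begin{assumption}[Sparsity]\label{as:sparse}
The support $S$ of $\bbeta^*$ has $s\ge1$ elements.
\end{assumption}
\begin{assumption}[Sample size]\label{as:n}
As $n\to\infty$, $s\log(p)/n\to0$.
\end{assumption}

Because $\bSigma$ has unit diagonal, Assumption~\ref{as:cond} gives
\begin{equation}\label{eq:rows}
\kappa^{-1}\le\lambda_{\min}(\bSigma)\le\lambda_{\max}(\bSigma)\le\kappa,\qquad
\sum_k\sigma_{jk}^2=(\bSigma^2)_{jj}\le\kappa.
\end{equation}

\begin{definition}[Restricted eigenvalue condition]
We say that $\bSigma_{22}$ satisfies RE$(s,3)$ with parameter $\gamma$ if $\ba^\top\bSigma_{22}\ba\ge\|\ba_J\|_2^2/\gamma$ whenever $|J|\le s$ and $\|\ba_{J^c}\|_1\le3\|\ba_J\|_1$.
\end{definition}

We begin with a deterministic bound of a standard type \citep{bickel2009,loh2012}.

\begin{theorem}\label{thm:det}
Let Assumption~\ref{as:sparse} hold and $\lambda\ge4\|\bSigmah_{21}-\bSigmah_{22}\bbeta^*\|_\infty$. Suppose that $\alpha,\mu,\rho>0$ satisfy $2\|\bbeta^*\|_1\le\rho\le\lambda/(8\mu)$ and
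\[
\ba^\top\bSigmah_{22}\ba\ge\alpha\|\ba\|_2^2-\mu\|\ba\|_1^2\quad\text{for all }\ba\in\R^p.
\]
Then every minimizer $\bbetah$ of \eqref{eq:obj}, over $\R^p$ or over $\{\|\bbeta\|_1\le\rho\}$, satisfies $\|\bbetah-\bbeta^*\|_2\le3\sqrt s\lambda/(2\alpha)$.
\end{theorem}

The main result controls the admissible size of $\lambda$. Its second part is Theorem~2 of \citet{chung2022}, with the hypotheses under which it is stated and proved in their appendix.

\begin{theorem}\label{thm:key}
Under Assumptions~\ref{as:cor}--\ref{as:cond}, for every $\delta\in(0,1/2]$, with probability at least $1-\delta$,
\begin{equation}\label{eq:general}
\|\bSigmah_{21}-\bSigmah_{22}\bbeta^*\|_\infty\le C\left\{\sqrt{\frac{\log(p/\delta)}n}+\|\bbeta^*\|_1\frac{\log(p/\delta)}n\right\}.
\end{equation}
In particular, under Assumptions~\ref{as:cor}--\ref{as:n}, with probability at least $1-p^{-1}$,
\begin{equation}\label{eq:key}
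\|\bSigmah_{21}-\bSigmah_{22}\bbeta^*\|_\infty\le C'\sqrt{\frac{\log(p)}n},
\end{equation}
where $C'$ depends only on $\varepsilon_r$, $M$, $\kappa$ and an upper bound for $s\log(p)/n$.
\end{theorem}

To describe the proof, define
\begin{equation}\label{eq:d}
d_0(u)=\sqrt2\,\phi(u),\qquad d_j(u)=\sqrt2\left\{\Phi(u)\phi(u)+2\int_u^\infty\phi(t)^2dt\right\},\quad j\ge1,
\end{equation}
and $\bD=\diag\{d_0(\Delta_0),\ldots,d_p(\Delta_p)\}$. These functions are positive and continuous, so $c\le d_j(\Delta_j)\le C$ by Assumption~\ref{as:thr}. Define the remainder $\bR=[R_{jk}]$ by
\begin{equation}\label{eq:decomp}
\bSigmah-\bSigma=\bD^{-1}(\bTh-\bT)\bD^{-1}+\bR.
\end{equation}
When all $\tauh_{jk}$ and $\Deltah_j$ have errors of order $\epsilon$, the mean value theorem gives $|R_{jk}|\le C(|\sigma_{jk}|\epsilon+\epsilon^2)$. By \eqref{eq:rows}, the Cauchy--Schwarz inequality then handles $\bR$. The leading term, applied to a fixed vector, consists of U-statistics whose kernels have bounded variance.

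The same decomposition yields the curvature required in Theorem~\ref{thm:det}, and hence Theorem~3 of \citet{chung2022}.

\begin{theorem}\label{thm:rate}
Let Assumptions~\ref{as:cor}--\ref{as:n} hold, and let $\lambda=C_\lambda\sqrt{\log(p)/n}$ for any sufficiently large constant $C_\lambda$. For all large $n$, with probability at least $1-3p^{-1}$, every minimizer $\bbetah$ of \eqref{eq:obj}, over $\R^p$ or over $\{\|\bbeta\|_1\le\sqrt{n/\log(p)}\}$, satisfies $\|\bbetah-\bbeta^*\|_2\le3\kappa\sqrt s\lambda$. Moreover, if $\bSigma_{22}$ satisfies RE$(s,3)$ with parameter $\gamma$, then, whether or not $p\to\infty$,
\[
\|\bbetah-\bbeta^*\|_2^2=O_p\left(\gamma^2\frac{s\log(p)}n\right).
\]
\end{theorem}

The main text of \citet{chung2022} lists only Assumptions~\ref{as:cor}--\ref{as:cond} for \eqref{eq:key}, whereas their appendix lists all five. The following example, which is not used elsewhere, shows that the appendix version is the correct one.

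\begin{proposition}\label{prop:ex}
Let all thresholds be zero, $\bSigma_{22}=\bI$, and $\bSigma_{21}=(2\sqrt p)^{-1}(1,\ldots,1)^\top$, so that Assumptions~\ref{as:cor}--\ref{as:cond} hold with $\varepsilon_r=1/2$ and $\kappa=3$. For every sufficiently large $n$ and every $A>0$,
\[
\liminf_{p\to\infty}\PP\left(\|\bSigmah_{21}-\bSigmah_{22}\bbeta^*\|_\infty>A\sqrt{\log(p)/n}\right)>0.
\]
\end{proposition}

\section{Discussion}\label{sec:disc}

The proof of Theorem~\ref{thm:key} uses the Gaussian distribution only through pairs of coordinates. The theorem therefore remains true when each pair $(Z_j,Z_k)$ is Gaussian but $\bz$ is not, a setting outside the sub-Gaussian lemma of \citet{barber2018}.

Joint Gaussianity is used once, to bound a fourth moment for Theorem~\ref{thm:rate}. That theorem requires curvature simultaneously over a set of directions. The corresponding argument of \citet[Lemma~6]{chung2022} applies a concentration bound to one fixed direction at a time, and Lemma~\ref{lem:lower} below supplies the uniformity. The factorization of the slope is what keeps this step short: it makes the leading term of \eqref{eq:decomp} a centered average of positive semidefinite matrices, whose lower deviations can be bounded by truncation.

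\appendix
\section{Proofs of theoretical results}

Throughout, $\bw=\bSigmah_{21}-\bSigmah_{22}\bbeta^*$. Theorem~\ref{thm:key} rests on Lemmas~\ref{lem:lin} and~\ref{lem:bridge} and on Bernstein's inequality (Lemma~\ref{lem:bern}). Lemmas~\ref{lem:lower} and~\ref{lem:std} are needed only for Theorem~\ref{thm:rate}.

\subsection{Proofs of the theorems}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:det}}]
Let $\ba=\bbetah-\bbeta^*$. Moving from $\bbetah$ towards $\bbeta^*$ cannot decrease $Q$. Taking the one-sided derivative and using convexity of the $\ell_1$-norm gives
\begin{equation}\label{eq:basic}
\ba^\top\bSigmah_{22}\ba\le\|\bw\|_\infty\|\ba\|_1+\lambda(\|\bbeta^*\|_1-\|\bbetah\|_1).
\end{equation}
If $\bbetah$ is a minimizer over $\R^p$, then $\bSigmah_{22}$ is positive semidefinite, and \eqref{eq:basic} gives $3\|\bbetah\|_1\le5\|\bbeta^*\|_1$. In both cases, therefore, $\|\bbetah\|_1\le\rho$ and $\mu\|\ba\|_1\le2\mu\rho\le\lambda/4$. Hence
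\[
\alpha\|\ba\|_2^2\le\frac\lambda2\|\ba\|_1+\lambda(\|\ba_S\|_1-\|\ba_{S^c}\|_1)\le\frac{3\lambda}2\|\ba_S\|_1\le\frac{3\lambda}2\sqrt s\|\ba\|_2.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:key}}]
Let $\epsilon=\sqrt{\log(2p/\delta)/n}$. Since $\|\bw\|_\infty\le1+\|\bbeta^*\|_1$ always holds, \eqref{eq:general} is trivial if $\epsilon$ exceeds the constant $\epsilon_0\le1$ of Lemma~\ref{lem:lin}. Assume that $\epsilon\le\epsilon_0$.

Put $\ba=(1,-\bbeta^{*\top})^\top$ and $\bb=\bD^{-1}\ba$. We have $\ba^\top\bSigma\ba=1-\bSigma_{21}^\top\bSigma_{22}^{-1}\bSigma_{21}\le1$, so $\|\ba\|_2^2\le\kappa$ by \eqref{eq:rows}. The vector $\bw$ consists of the last $p$ entries of $(\bSigmah-\bSigma)\ba$. Thus, by \eqref{eq:decomp},
\[
\|\bw\|_\infty\le C\|(\bTh-\bT)\bb\|_\infty+\|\bR\ba\|_\infty.
\]
The $j$th entry of $(\bTh-\bT)\bb$ is $\U g-\E g$ for the symmetric kernel $g=\xi_j\,\bb^\top\bxi$. By $|\xi_k|\le1$ and Lemma~\ref{lem:lin}(i),
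\[
|g|\le\|\bb\|_1\le C\|\ba\|_1,\qquad \E g^2\le\bb^\top\bT\bb\le C.
\]
Lemma~\ref{lem:bern} and a union bound over $j$ give $\|(\bTh-\bT)\bb\|_\infty\le C(\epsilon+\epsilon^2\|\ba\|_1)$ with probability at least $1-\delta/2$. Lemma~\ref{lem:lin}(ii) gives the same bound for $\|\bR\ba\|_\infty$ with the same probability. As $\|\ba\|_1=1+\|\bbeta^*\|_1$ and $\epsilon\le1$, this proves \eqref{eq:general}.

For \eqref{eq:key}, take $\delta=p^{-1}$ and use $\|\bbeta^*\|_1\le\sqrt s\|\ba\|_2\le\sqrt{\kappa s}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:rate}}]
Let $\epsilon=\sqrt{\log(p)/n}$, and fix a constant $\eta>0$ with $\eta\|\bD^{-1}\|_{\op}^2\le1/(4\kappa)$. For large $n$, the bound \eqref{eq:key}, Lemma~\ref{lem:lin}(ii) with $\delta=p^{-1}$, and Lemma~\ref{lem:lower} each fail with probability at most $p^{-1}$. Suppose that all three hold. We use \eqref{eq:decomp}, Lemma~\ref{lem:lower} with $\bb=\bD^{-1}\ba$, and $|\ba^\top\bR\ba|\le\|\ba\|_1\|\bR\ba\|_\infty$. For all $\ba\in\R^{1+p}$, they give
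\[
\ba^\top\bSigmah\ba\ge\frac3{4\kappa}\|\ba\|_2^2-C\epsilon\|\ba\|_1\|\ba\|_2-C\epsilon^2\|\ba\|_1^2
\ge\frac1{2\kappa}\|\ba\|_2^2-C_1\epsilon^2\|\ba\|_1^2.
\]
Restrict to $a_0=0$ and apply Theorem~\ref{thm:det} with $\alpha=1/(2\kappa)$, $\mu=C_1\epsilon^2$ and $\rho=1/\epsilon$. Its conditions hold if $C_\lambda\ge\max(4C',8C_1)$, because $2\|\bbeta^*\|_1\le2\sqrt{\kappa s}\le\rho$ for large $n$. This proves the first claim.

Testing RE$(s,3)$ on a coordinate vector shows that $\gamma\ge1$, so it remains to prove the rate $O_p\{s\log(p)/n\}$. Fix $\delta\in(0,1/2]$. For those $n$ with $p\ge1/\delta$, the first claim fails with probability at most $3\delta$. For those with $p<1/\delta$, apply \eqref{eq:general} and Lemma~\ref{lem:lin}(ii) at level $\delta$. For large $n$, with probability at least $1-2\delta$, the quantities $\|\bw\|_\infty$, $\lambda$ and $\|\bSigmah-\bSigma\|_{\op}$ are all at most $C_\delta/\sqrt n$, with $C_\delta$ independent of $n$. Then $\lambda_{\min}(\bSigmah_{22})\ge1/(2\kappa)$, and \eqref{eq:basic} gives $\|\bbetah-\bbeta^*\|_2\le2\kappa\sqrt p\,(\|\bw\|_\infty+\lambda)\le4\kappa C_\delta/\sqrt{\delta n}$.
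\end{proof}

\subsection{Main supporting lemmas}

For continuous data, part (i) of the next lemma is due to \citet{wegkamp2016}, and part (ii) parallels Lemma~5 of \citet{mitra2014}.

\begin{lemma}\label{lem:lin}
Let Assumptions~\ref{as:cor}--\ref{as:cond} hold.
\begin{enumerate}
\item[(i)] $\|\bT\|_{\op}\le C$.
\item[(ii)] There is a constant $\epsilon_0\in(0,1]$ with the following property. If $\delta\in(0,1/2]$ and $\epsilon=\sqrt{\log(p/\delta)/n}\le\epsilon_0$, then with probability at least $1-\delta$ we have $\|\bSigmah-\bSigma\|_\infty\le C\epsilon$ and
\[
\|\bR\ba\|_\infty\le C(\epsilon\|\ba\|_2+\epsilon^2\|\ba\|_1)\quad\text{for all }\ba\in\R^{1+p}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $d_j=d_j(\Delta_j)$ and, for $j\ne k$, $G=G_{jk}$. Consider the compact box
\[
\mathcal K=[-1+\varepsilon_r/2,\,1-\varepsilon_r/2]\times[-M-1,\,M+1]^2.
\]
By Lemma~\ref{lem:bridge}, $G$ is smooth and $\partial_rG$ is positive. On $\mathcal K$, therefore, $\partial_rG\ge c$, and $\nabla G$ is bounded and Lipschitz. The constants do not depend on $j,k$, since there are only two bridge functions. With the value of $\nabla G$ at $r=0$ from Lemma~\ref{lem:bridge},
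\begin{equation}\label{eq:grad}
\|\nabla G(\theta)-(d_jd_k,0,0)\|_2\le C\|\theta-(0,\Delta_j,\Delta_k)\|_2,\qquad\theta\in\mathcal K.
\end{equation}

(i) Since $G(0;\Delta_j,\Delta_k)=0$, the mean value theorem and \eqref{eq:grad} give $|\tau_{jk}-d_jd_k\sigma_{jk}|\le C\sigma_{jk}^2$. This also holds for $j=k$, as $\sigma_{jj}=1$. The spectral norm of a symmetric matrix is at most its largest absolute row sum, so \eqref{eq:rows} gives $\|\bT-\bD\bSigma\bD\|_{\op}\le C\kappa$. Also $\|\bD\bSigma\bD\|_{\op}\le C\kappa$.

(ii) Each $\tauh_{jk}$ is a U-statistic with kernel bounded by one. So is $\widehat\pi_j$, whose kernel is $\{1(X_j=0)+1(X_j'=0)\}/2$ and whose mean is $\Phi(\Delta_j)$. Moreover, $\Phi^{-1}$ is Lipschitz on $[\Phi(-M-1),\Phi(M+1)]$. For small $\epsilon_0$, Lemma~\ref{lem:bern} and a union bound thus give, with probability at least $1-\delta$,
\begin{equation}\label{eq:event}
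\max_{j,k}|\tauh_{jk}-\tau_{jk}|+\max_j|\Deltah_j-\Delta_j|\le C\epsilon\le1.
\end{equation}
We argue deterministically on this event. Choose a large constant $A$, and decrease $\epsilon_0$ so that $A\epsilon_0\le\varepsilon_r/2$. For $j\ne k$,
\[
\pm\{G(\sigma_{jk}\pm A\epsilon;\Deltah_j,\Deltah_k)-\tauh_{jk}\}\ge cA\epsilon-C\epsilon>0.
\]
Hence the root $\sigmah_{jk}$ exists and $|\sigmah_{jk}-\sigma_{jk}|\le A\epsilon$.

The segment from $(\sigma_{jk},\Delta_j,\Delta_k)$ to $(\sigmah_{jk},\Deltah_j,\Deltah_k)$ lies in $\mathcal K$, has length at most $C\epsilon$, and stays within $|\sigma_{jk}|+C\epsilon$ of $(0,\Delta_j,\Delta_k)$. At its endpoints $G$ equals $\tau_{jk}$ and $\tauh_{jk}$. By the mean value theorem and \eqref{eq:grad},
\[
|\tauh_{jk}-\tau_{jk}-d_jd_k(\sigmah_{jk}-\sigma_{jk})|\le C(|\sigma_{jk}|+\epsilon)\epsilon.
\]
Dividing by $d_jd_k$ gives $|R_{jk}|\le C(|\sigma_{jk}|\epsilon+\epsilon^2)$. For $j=k$ the same bound follows from \eqref{eq:event}, since $\sigmah_{jj}=\sigma_{jj}=1$. Finally, $\sum_k|\sigma_{jk}a_k|\le\sqrt\kappa\|\ba\|_2$ by \eqref{eq:rows} and the Cauchy--Schwarz inequality.
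\end{proof}

The first step in the next proof is the covariance splitting of \citet[Lemma~4.5]{barber2018}; see also \citet{zou2026}. The second is the usual truncation argument for one-sided uniform laws \citep[Chapter~14]{wainwright2019}.

\begin{lemma}\label{lem:lower}
Under Assumptions~\ref{as:cor}--\ref{as:cond}, for every $\eta>0$ there is a constant $C_\eta$, depending also on $\eta$, such that with probability at least $1-\exp(-n/C_\eta)$,
\[
\bb^\top(\bT-\bTh)\bb\le\eta\|\bb\|_2^2+C_\eta\frac{\log(p)}n\|\bb\|_1^2\quad\text{for all }\bb\in\R^{1+p}.
\]
\end{lemma}

\begin{proof}
We first show that $\E(\bb^\top\bxi)^4\le C$ when $\|\bb\|_2\le1$. By \eqref{eq:rows}, we may write $\bz=\by+\kappa^{-1/2}\bzeta$ and $\bz'=\by'+\kappa^{-1/2}\bzeta'$ with four independent vectors, where $\bzeta,\bzeta'$ are standard Gaussian and $\by,\by'\sim\N(\zeros,\bSigma-\kappa^{-1}\bI)$. Let
\[
F=\E(\bb^\top\bxi\mid\by,\by')=\sum_jb_jg_j(y_j,y_j').
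\]
Here $g_j$ is the convolution of a function bounded by one with the $\N_2(\zeros,\kappa^{-1}\bI)$ density. Differentiating the density gives $\|\nabla g_j\|_2\le\sqrt\kappa$, and so $\|\nabla F\|_2\le\sqrt\kappa$. Also $\E F=0$, because $\E\bxi=\zeros$. Lemma~\ref{lem:std}(a) gives $\E F^2\le\kappa^2$ and $\var(F^2)\le4\kappa^2\E F^2$, whence $\E F^4\le5\kappa^4$. Given $\by,\by'$, the difference $\bb^\top\bxi-F$ is a sum of independent centered terms bounded by $2|b_j|$, so its fourth moment is at most $3(\sum_j4b_j^2)^2\le48$. The claim follows.

Now let $\psi(x)=\min(x^2,K^2)$, which is $2K$-Lipschitz and satisfies $x^2-x^4/K^2\le\psi(x)\le x^2$. Let $\mathcal B=\{\bb:\|\bb\|_2\le1,\ \|\bb\|_1\le\ell\sqrt{n/\log(p)}\}$, with $K,\ell>0$ to be chosen. For $\bb\in\mathcal B$,
\[
\bb^\top(\bT-\bTh)\bb\le\frac C{K^2}+V,\qquad V=\sup_{\bb\in\mathcal B}\{\E\psi(\bb^\top\bxi)-\U\psi(\bb^\top\bxi)\}.
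\]
The operator $\U$ is the average, over all permutations of the sample, of means over $m=\lfloor n/2\rfloor$ disjoint pairs. Jensen's inequality and Lemma~\ref{lem:std}(b) therefore give $\E V\le CK\ell$. Choose $K$ and then $\ell$ so that $C/K^2+\E V\le\eta/2$. Changing one observation changes $V$ by at most $2K^2/n$. By Lemma~\ref{lem:std}(c), with probability at least $1-\exp\{-n\eta^2/(8K^4)\}$, we have $\bb^\top(\bT-\bTh)\bb\le\eta$ on $\mathcal B$.

For a unit vector $\bb\notin\mathcal B$, positive semidefiniteness of $\bTh$ and Lemma~\ref{lem:lin}(i) give $\bb^\top(\bT-\bTh)\bb\le C\le C\ell^{-2}\|\bb\|_1^2\log(p)/n$. The lemma follows by homogeneity.
\end{proof}

\subsection{Supporting lemmas based on existing results}

\begin{lemma}[Bernstein's inequality for U-statistics]\label{lem:bern}
Let $g$ be a symmetric function of two observations with $|g|\le B$ and $\E g^2\le\nu$, and let $m=\lfloor n/2\rfloor$. For every $t>0$,
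\[
\PP\left(|\U g-\E g|>\sqrt{2\nu t/m}+Bt/m\right)\le2e^{-t}.
\]
\end{lemma}
This is the bound for a mean of $m$ independent terms \citep[Theorem~2.10]{boucheron2013}, which carries over to U-statistics by \citet[Section~5]{hoeffding1963}.

\begin{lemma}[\citealp{boucheron2013}, Chapters 2, 3, 6 and 11]\label{lem:std}\leavevmode
\begin{enumerate}
\item[(a)] (Gaussian Poincar\'e inequality.) If $\by$ is Gaussian with covariance of spectral norm at most $\kappa$, and $f$ is bounded and smooth, then $\var f(\by)\le\kappa\E\|\nabla f(\by)\|_2^2$.
\item[(b)] (Symmetrization, contraction and the maximal inequality.) Let $\bxi_1,\ldots,\bxi_m$ be independent copies of $\bxi\in[-1,1]^q$, and let $e_1,\ldots,e_m$ be independent uniform signs, independent of the $\bxi_i$. If $\psi$ is $L$-Lipschitz with $\psi(0)=0$, and $\|\bb\|_1\le B$ on $\mathcal B$, then
\[
\E\sup_{\bb\in\mathcal B}\Big\{\E\psi(\bb^\top\bxi)-\frac1m\sum_i\psi(\bb^\top\bxi_i)\Big\}
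\le2LB\,\E\Big\|\frac1m\sum_ie_i\bxi_i\Big\|_\infty\le2LB\sqrt{\frac{2\log(2q)}m}.
\]
\item[(c)] (Bounded differences.) If $V$ is a function of $n$ independent variables that changes by at most $B$ when one of them changes, then $\PP(V>\E V+t)\le\exp\{-2t^2/(nB^2)\}$ for $t>0$.
\end{enumerate}
\end{lemma}

\subsection{The gradient of the bridge function}

Monotonicity of the bridge functions is known \citep{fan2017,yoon2020}. We obtain it, together with the factorization at zero, from the classical identity \citep{plackett1954}
\begin{equation}\label{eq:plackett}
\frac\partial{\partial r}\int_{t}^\infty\!\!\int_{t'}^\infty\phi_r(x,y)\,dy\,dx=\phi_r(t,t').
\end{equation}

\begin{lemma}\label{lem:bridge}
Each $G_{jk}$ is infinitely differentiable on $(-1,1)\times\R^2$, with $\partial_rG_{jk}>0$. Moreover,
\[
G_{jk}(0;u,v)=0,\qquad\nabla G_{jk}(0;u,v)=(d_j(u)d_k(v),0,0).
\]
\end{lemma}

\begin{proof}
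The functions $h_j$ are bounded, and the parameters enter \eqref{eq:bridge} only through Gaussian densities. We may therefore differentiate under the integral any number of times. At $r=0$, the integral is a product of two factors, each zero because $h_j(x,x')=-h_j(x',x)$. So $G_{jk}$ and its derivatives in $u$ and $v$ vanish at $r=0$.

Differentiating \eqref{eq:bridge} in $r$ gives two terms, which are equal by exchanging the two observations. Thus we may differentiate only the law of $(Z_j,Z_k)$, with $(Z_j',Z_k')\sim\phi_r$ held fixed, and double the result. Given $Z_j'$, the variable $h_j(Z_j-u,Z_j'-u)$ is almost surely a constant plus $\omega_j1(Z_j>t_j)$, where
\begin{equation}\label{eq:jump}
(t_j,\omega_j)=\begin{cases}(u,1),&\text{if }j=0\text{ or }Z_j'\le u,\\(Z_j',2),&\text{otherwise.}\end{cases}
\end{equation}
The same holds for $k$, with $v$ in place of $u$. In the product of the two expressions, only the term containing both indicators has a conditional expectation that depends on $r$. By \eqref{eq:plackett},
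\[
\partial_rG_{jk}(r;u,v)=2\,\E\{\omega_j\omega_k\phi_r(t_j,t_k)\}>0.
\]
At $r=0$, independence turns the right side into $2\,\E\{\omega_j\phi(t_j)\}\,\E\{\omega_k\phi(t_k)\}$, which equals $d_j(u)d_k(v)$ by \eqref{eq:d} and \eqref{eq:jump}.
\end{proof}

\subsection{An example without sparsity}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:ex}}]
We show that $\sigmah_{12}$ is biased, and that the bias accumulates along a row. Differentiating \eqref{eq:bridge} twice gives
\[
\partial_r^2G_{12}(0;0,0)=2[\E\{\xi_1(Z_1^2-1)\}]^2+2\{\E(\xi_1Z_1Z_1')\}^2.
\]
This is positive, because \eqref{eq:jump} gives $\E\{\xi_1(Z_1^2-1)\}=\E\{\omega_1t_1\phi(t_1)\}>0$ with $t_1=(Z_1')_+$.

The law of the first two covariates does not depend on $p$. Let $\epsilon=\sqrt{\log(n)/n}$, and apply Lemma~\ref{lem:lin} and \eqref{eq:event} with $p=2$ and $\delta=n^{-2}$. Outside an event of probability $n^{-2}$, all of $\tauh_{12},\sigmah_{12},\Deltah_1,\Deltah_2$ are $O(\epsilon)$. There, expanding $G_{12}(\sigmah_{12};\Deltah_1,\Deltah_2)=\tauh_{12}$ to second order in $\sigmah_{12}$ and solving gives
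\[
\sigmah_{12}=H\tauh_{12}-c_1\tauh_{12}^{\,2}+O(\epsilon^3),\qquad c_1=\frac{\partial_r^2G_{12}(0;0,0)}{2d_1(0)^6}>0.
\]
Here $H=\{d_1(\Deltah_1)d_2(\Deltah_2)\}^{-1}$ if $|\Deltah_1|,|\Deltah_2|\le1$, and $H=0$ otherwise, so $H$ is bounded.

Exchanging two observed values of $X_1$ preserves $H$ and the joint law of the first two covariates, and reverses the sign of the corresponding summand of $\tauh_{12}$. Hence $\E(H\tauh_{12})=0$. Projecting $\tauh_{12}$ onto sums of functions of single observations gives $\E\tauh_{12}^{\,2}\ge(4/n)\E[\{\E(\xi_1\xi_2\mid\bz)\}^2]\ge c/n$, since the conditional mean equals $1/4$ when $Z_1,Z_2\le0$. Therefore $\E\sigmah_{12}\le-c/n+O(\epsilon^3)<0$ for large $n$.

Fix such an $n$. Given the observations of $X_1$, the variables $\sigmah_{1k}$, $k\ge2$, are bounded, independent and identically distributed. Their conditional mean $B$ satisfies $\E B<0$, so $\PP(B<0)>0$. By the law of large numbers,
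\[
\frac{w_1}{\sqrt p}=\frac{\sigmah_{10}}{\sqrt p}-\frac1{2p}\sum_{k=1}^p\sigmah_{1k}\longrightarrow-\frac B2
\]
in distribution as $p\to\infty$. Since $\sqrt{\log(p)/p}\to0$, the claim follows.
\end{proof}

\end{document}
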